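# Log-Determinant Guardians for Offline Safe Reinforcement Learning: A Capacity Limit, a Smoothness Threshold and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarded offline reinforcement learning confines a treatment policy to a region learned from clinical records. Yan et al. take this region to be the sublevel set of a sum of squares of degree $2d$, maximizing its Gram determinant while accepting all but a fraction $\alpha$ of the data. We determine what this estimator learns from $N$ independent samples of a bounded density on a ball in $\mathbb R^p$.

For $N\gtrsim d^{p+1}\log N$ and all $\alpha\le1/4$ outside a set of small measure, every accepted point has mass at least of order $r^{p+1}$, up to logarithms, within each distance $r\gtrsim(\log d)/d$. The exponent is sharp. At these levels, every high-degree limit of the region minimizes transfinite diameter, which can be very different from minimizing volume.

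Containment in the support has a threshold at Lipschitz smoothness. If the density has a Hölder gradient, then for almost every $\alpha\le1/4$ some degree keeps it bounded below on the region, for large $N$. For each Hölder exponent below one, there is a density that is positive on at most 1% of the domain, while the region covers 99% at every degree, for small $\alpha$ and large $N$.

One added convex constraint repairs the estimator. It extends containment to all Hölder densities, and it makes the region asymptotically minimize an explicit weighted volume.

## 1 Introduction

A treatment policy learned offline can be trusted only where the records determine the consequences of its actions. Model-based methods therefore penalize or forbid poorly sampled state-action pairs [2, 3]. Offline Guarded Safe Reinforcement Learning (OGSRL), introduced by Yan et al. [1], assigns this task to a *guardian*: a polynomial sublevel set fitted by a log-determinant program that may discard a fraction of the data. Their analysis treats the objective as the volume of the set. Their Theorem 1 asserts that, for a suitable degree, the set lies in the in-distribution region, and their later safety guarantees depend on this inclusion.

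The log-determinant is a standard surrogate for the volume of polynomial sublevel sets [4, 5]. With trimming, it is the polynomial version of Rousseeuw's minimum volume ellipsoid [6]. For a *fixed* compact set, its high-degree behavior is governed by transfinite diameter [7] (see also [8]), whereas an integral objective gives convergence in volume [9]. The empirical Christoffel function estimates a whole support under regularity assumptions on the support and the density [10, 11]. These results do not say which points a trimmed program discards, and that choice decides whether the guardian is safe. To our knowledge, its geometry at high degree has not been determined.

**Contributions.** For bounded densities on a ball, we prove the following.

1. At all levels $\alpha\le 1/4$ outside a small set, accepted points satisfy a finite-sample coverage bound with the sharp exponent $p+1$ (Theorem 1).
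2. The inclusion asserted in [1] holds for almost every $\alpha\le 1/4$ when the density has a Hölder gradient. Below Lipschitz smoothness it can fail at every degree (Theorem 2).
3. At the levels in item 1, high-degree limits of the guardian are sets of least transfinite diameter (Theorem 3).
4. Capping the polynomial turns the objective into a weighted volume and gives coverage with exponent $p$ at scale $(\log d)/d$, at most levels (Theorem 4). For Hölder dynamics, this yields safety guarantees without a density lower bound (Corollary 1).

The coverage proof adapts the nondegeneracy argument for free boundaries [12] to polynomials. Its use of a determinant to account for deleted points follows Dunagan and Vempala [13].

## 2 Problem Statement

**Modeling the records.** States lie in $\mathcal S\subset\mathbb R^n$ and actions in $\mathcal A\subset\mathbb R^m$. Put $p=n+m$ and rescale so that $\mathcal S\times\mathcal A$ lies in the closed unit ball $\Omega\subset\mathbb R^p$. The recorded pairs $x_1,\dots,x_N$ have empirical measure $\mu_N$. We write $B(x,r)$ for a closed ball and $|A|$ for Lebesgue measure.

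**Assumption 1.** The $x_i$ are independent with law $\mu$. This law has a density $f\le\bar f$ on $\mathbb R^p$ that vanishes outside $\Omega$.

Unless stated otherwise, $c,C>0$ depend only on $p$ and $\bar f$ and may change from line to line.

**The guardian program.** Let $e(x)$ list the $D=\binom{p+d}{p}$ monomials of degree at most $d$. For a matrix $P\succ0$, put
$$q_P=e^\top Pe,\qquad U_P=\{x\in\Omega:q_P(x)\le1\},\qquad L(P)=-\log\det P .$$
We say that $P$ *accepts* the points of $U_P$. The program of [1] at level $\alpha$ is
$$\min_{P\succ0}L(P)\quad\text{s.t.}\quad\mu_N(U_P)\ge1-\alpha. \tag{GCL}$$
We also study the capped program
$$\min_{P\succ0}L(P)\quad\text{s.t.}\quad\mu_N(U_P)\ge1-\alpha,\qquad q_P\le D^2\text{ on }\Omega. \tag{CGCL}$$
For either program, $\hat L(\alpha)$ is the optimal value, and the guardian $U$ is the set accepted by any solution.

**Goal.** A policy optimizer may exploit any accepted pair. We therefore want to know how much data lies near *every* point of $U$, and which set $U$ approaches as the degree grows.

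## 3 Method

Our guarantees require that discarding a few more points cannot improve the objective abruptly. The natural scale of the objective is
$$Z=\tfrac{2p}{p+1}\,dD\ \text{ for (GCL)},\qquad Z=D\log D\ \text{ for (CGCL)}.$$
The first is twice the sum of the degrees of the monomials in $e$.

**Definition 1 (Stable level).** For $\lambda\ge1$, a level $\alpha\in(0,1/4]$ is *$\lambda$-stable* if
$$\hat L(\alpha)-\hat L(\alpha+t)\le\lambda Zt+1\qquad\text{for all }t\in[0,1/4].$$

Stability depends only on the sample. We will use the sample-size condition
$$N\ge C\lambda d^{p+1}\log N,\qquad N\ge 2. \tag{1}$$
Under Assumption 1 and (1), Appendix A defines a uniform convergence event $\mathcal E$ of probability at least $1-\exp(-cN/(\lambda d^{p+1}))$.

**Lemma 1.**

(a) The levels that are not $\lambda$-stable have outer measure at most $C/\lambda$. For (GCL) this holds on $\mathcal E$. For (CGCL) it holds for every dataset.

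(b) Under Assumption 1, for either program and fixed $d,\lambda$, there is a nonrandom set of measure at most $C/\lambda$ with the following property. Each $\alpha\in(0,1/4]$ outside it is $\lambda$-stable with probability at least $1-e^{-c'N}$ for large $N$, where $c'>0$ does not depend on $N$.

> **Algorithm 1: Guarded policy learning at a stable level**
> 1. Choose a $\lambda$-stable level and solve (GCL) or (CGCL).
> 2. Define the out-of-distribution cost $\hat g=\mathbb 1\{x\notin U\}$.
> 3. Estimate the transition law at each pair from the nearby records.
> 4. Optimize the reward in this model, subject to the safety constraints and a budget on $\hat g$.

### 3.1 Coverage and Containment of the Guardian Classifier

**Theorem 1 (Coverage).** Suppose Assumption 1 and (1) hold, with $d\ge2$. On $\mathcal E$, every (GCL) guardian at every $\lambda$-stable level satisfies
$$\min\{\mu_N(U\cap B(x,r)),\ \mu(B(x,r))\}\ \ge\ \frac{c\,r^{p+1}}{\lambda\log^p(2\lambda/r)}$$
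for all $x\in U$ and all $C(\log d)/d\le r\le1$.

The proof is in Appendix B. Around a zero of a density of smoothness $\zeta$, a ball has mass $O(r^{p+\zeta})$. Theorem 1 excludes such points when $\zeta>1$. The next theorem shows that this threshold is real.

**Theorem 2 (Smoothness threshold).** Consider (GCL) under Assumption 1.

(a) Suppose $f\in C^1(\mathbb R^p)$ has a Hölder continuous gradient. For each $\lambda$ there are $d_0,f_0>0$ such that, for all $d\ge d_0$, every guardian covered by Theorem 1 lies in $\{f\ge f_0\}$. Consequently, for almost every $\alpha\in(0,1/4]$ there are $d$ and $f_0,c'>0$ with
$$\Pr\big(\text{every guardian lies in }\{f\ge f_0\}\big)\ge1-e^{-c'N}\quad\text{for large }N. \tag{2}$$

In (b) and (c), the constants $\alpha_0,c,C>0$ depend on the density. The conclusions hold for every guardian with probability at least $1-e^{-cN/d^2}$, whenever $d\ge1$, $\alpha\le\alpha_0$ and $N\ge Cd^{p+2}$.

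(b) There is a Lipschitz density for which $U$ contains a point $x$ with
$$f(x)\le Cd^{-1/(p+1)},\qquad \mu(B(x,r))\le Cr^{p+1}\quad\text{for all }r\ge d^{-1/(p+1)}.$$

(c) For every $\zeta\in(0,1)$ and $\epsilon>0$, there is a $\zeta$-Hölder density with
$$|\{f>0\}|\le\epsilon|\Omega|\qquad\text{and}\qquad|U|\ge(1-\epsilon)|\Omega|.$$
The same holds for a density whose restriction to $\{f>0\}$ is Lipschitz and bounded away from zero.

The proof is in Appendix C. Part (b) shows that the exponent $p+1$ is sharp. It also shows that the degree-independent bound $f_0$ of (a) fails for Lipschitz densities. The last example in (c) satisfies the density lower bound assumed in [1], so the inclusion asserted there does not hold in the stated generality.

In (c), the set $\{f>0\}$ is dense in $\Omega$. If the Hölder density may depend on $d$, with a fixed Hölder constant, its closed support can be made equally small.

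### 3.2 The High-Degree Limit

For compact $K$, let $V_d(K)=\max_{y_i\in K}|\det[e(y_1),\dots,e(y_D)]|$. Zaharjuta [14] proved that
$$\operatorname{cap}(K)=\lim_{d\to\infty}V_d(K)^{2/Z}$$
exists, with $Z$ as for (GCL). This is the *transfinite diameter*, which equals logarithmic capacity when $p=1$. Put
$$\operatorname{cap}^*(\alpha)=\inf\{\operatorname{cap}(K):K\subset\Omega\text{ compact},\ \mu(K)\ge1-\alpha\}.$$

**Theorem 3 (Capacity limit).** Consider (GCL) under Assumption 1, with $d=d_N\to\infty$ and $d^{p+1}\log N=o(N)$. Almost surely, the following hold.

(a) Fix $\lambda$. Suppose that along a subsequence, $\lambda$-stable levels $\alpha_N$ converge to $\alpha$ and their guardians converge to $K$ in Hausdorff distance. Then
$$\mu(K)\ge1-\alpha,\qquad\operatorname{cap}(K)=\operatorname{cap}^*(\alpha),\qquad K=\operatorname{supp}(\mu|_K).$$

(b) At every continuity point $\alpha\in(0,1/4)$ of the monotone function $\operatorname{cap}^*$, we have $\hat L(\alpha)/Z\to\log\operatorname{cap}^*(\alpha)$.

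The proof is in Appendix D. By compactness, every sequence of levels and guardians has a convergent subsequence.

### 3.3 The Capped Guardian

Without a cap, $q_P$ can grow like $e^{cdr}$ across a hole of radius $r$. The objective then rewards the depth of a hole as well as its volume, which produces the extra power of $r$ in Theorem 1. The cap removes this effect. Let $\nu$ be the probability measure on $\Omega$ with density proportional to $(1-|x|^2)^{-1/2}$.

**Theorem 4 (Repair).** Consider (CGCL).

(a) For any dataset in $\Omega$, any $d\ge C$ and any $\lambda$-stable level, each $x\in U$ has at least $N/(2\lambda D)$ data points within distance $C(\log d)/d$. Here $C$ depends only on $p$.

(b) Under Assumption 1, suppose $f$ is Hölder continuous on $\mathbb R^p$ with any positive exponent. Then for almost every $\alpha\in(0,1/4]$ there are $d,f_0,c'$ for which (2) holds.

(c) Under the assumptions on $\mu,d,N$ in Theorem 3, for every $\alpha\in(0,1)$, almost surely
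$$\liminf\mu(U)\ge1-\alpha,\qquad\nu(U)\to\nu^*(\alpha):=\min\{\nu(A):\mu(A)\ge1-\alpha\}.$$

The proof is in Appendix E. By the Neyman–Pearson lemma, the minimizers in (c) are superlevel sets of $f(x)\sqrt{1-|x|^2}$, up to ties. The weight is nearly constant when the data lie near the center of $\Omega$.

### 3.4 Safety and Sub-optimality

Let $\mathcal S$ be a cube, and suppose the transition density $\mathcal T(s^+\mid x)$ is jointly Hölder with exponent $\beta\in(0,1]$. Given the $x_i$, the next states $s_i^+\sim\mathcal T(\cdot\mid x_i)$ are independent.

Partition $\mathcal S$ into $O(r^{-n})$ cubes of side at most $r\le1$. Let $\widehat{\mathcal T}(\cdot\mid x)$ be the histogram of the $s_i^+$ with $x_i\in B(x,r)$, or the uniform law if there are none. Write $V^\pi_{\diamond,\mathcal T}$ for the $\gamma$-discounted value of a known function $\diamond$ with values in $[0,1]$, and put $H=1/(1-\gamma)$.

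**Corollary 1.** Suppose every point of $U$ has at least $k$ data points within distance $r$. For a budget $b\ge0$, put
$$\varepsilon=C\Big(r^\beta+\sqrt{\frac{r^{-n}+\log(N/\delta)}{k}}\Big),\qquad\Gamma=H^2\varepsilon+Hb,$$
where $C$ depends on $p$ and the Hölder constant. With conditional probability at least $1-\delta$,
$$|V^\pi_{\diamond,\widehat{\mathcal T}}-V^\pi_{\diamond,\mathcal T}|\le\Gamma$$
for all $\diamond$ and all policies with $V^\pi_{\hat g,\widehat{\mathcal T}}\le b$.

In particular, tighten each safety threshold by $\Gamma$ in Algorithm 1. Any optimal solution is then safe under $\mathcal T$. It is also $2\Gamma$-optimal among policies that meet the budget and are safe with margin $2\Gamma$.

**Practical significance.** Fix $\lambda$. Theorem 4(a) with $d\asymp N^{1/(2\beta+2n+m)}$ gives
$$\varepsilon=\widetilde O\big(N^{-\beta/(2\beta+2n+m)}\big).$$
This is the rate obtained by optimizing the bound of [1], now with no assumption on how the recorded pairs are distributed in $\Omega$. For the uncapped guardian and a bounded density, take $r=N^{-1/(2\beta+2n+m+1)}$ and $d\asymp r^{-1}\log N$ in Theorem 1. The resulting bound has one extra dimension in its exponent.

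## 4 Analytical Validation

Consider a single dose variable, so that $p=1$, and a small $w>0$. A majority group of mass $0.9$ is uniform on $[-w,0]$. A minority group of mass $0.1$ is uniform on $[1/2,\,1/2+w/100]$, with more than ten times the density. Let $\alpha\in[0.1,1/4]$.

A set of least volume keeps the whole minority group, and so does a set of least $\nu$-measure.

A set $K$ of least capacity keeps almost none of it. The majority interval is feasible, so $\operatorname{cap}(K)\le w/4$. The set $K$ contains length at least $w/2$ of that interval. Suppose it also contains a fraction $\theta$ of the minority group. The capacity of a real set is at least a quarter of its length. Averaging the equilibrium measures of the two pieces therefore gives
$$\operatorname{cap}(K)^4\ge\frac w8\cdot\frac{\theta w}{400}\cdot\frac14,$$
so $\theta\le50w^2$. For $w=0.01$, every limit in Theorem 3(a) rejects at least 99.5% of the most densely sampled group.

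## 5 Conclusion

For bounded densities and stable levels, the log-determinant guardian minimizes capacity in the high-degree limit and covers its accepted points with exponent $p+1$. This keeps it inside the support when the density has a Hölder gradient. For rougher densities it can accept a region that is almost entirely unsupported. Capping the polynomial recovers the intended behavior: weighted volume minimization and, for Hölder densities, containment at almost every level $\alpha\le1/4$.

## A Preliminaries and Proof of Lemma 1

**The event $\mathcal E$.** Let $\mathcal C_k$ consist of the sets $B\cap\{g\ge0\}$, where $B$ is a ball and $\deg g\le2k$. Its VC dimension is at most $C(k+1)^p$. Put $\tau=c_0/(\lambda d^{p+1})$, with $c_0=c_0(p)$ small. Let $\mathcal E$ be the event that, for all $k\ge0$ and $A\in\mathcal C_k$,
$$\mu_N(A)\le2\mu(A)+(k+1)^p\tau. \tag{3}$$

The relative VC inequality [15, Theorem 5.1] gives, for a class of VC dimension $V$ and with probability at least $1-\delta$,
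$$\mu_N(A)\le2\mu(A)+C\big(V\log N+\log(4/\delta)\big)/N\quad\text{for all }A.$$
Take $\log(4/\delta)=c(k+1)^pN\tau$ and sum over $k$. Under (1), this gives the stated probability of $\mathcal E$.

We also use the additive VC inequality: if $N\ge Cd^p/\Delta^2$, then with probability at least $1-e^{-cN\Delta^2}$,
$$\sup_P|\mu_N(U_P)-\mu(U_P)|\le\Delta. \tag{4}$$

**Remez inequality** [16]. For measurable $A\subset\Omega$ and $\deg h\le k$,
$$\sup_\Omega|h|\le(4p|\Omega|/|A|)^k\sup_A|h|.$$
Let $F\subset\Omega$ satisfy $\mu_N(F)\ge2(k+1)^p\tau$. On $\mathcal E$, the set $A=\{x\in\Omega:h^2\le\sup_Fh^2\}$ has $\mu(A)\ge\mu_N(F)/4$. Hence
$$\sup_\Omega|h|\le\big(C/\mu_N(F)\big)^k\sup_F|h|. \tag{5}$$

**Moment matrices.** For a probability measure $\omega$ on $\Omega$ with $M_\omega=\int ee^\top d\omega\succ0$, put
$$\kappa_\omega(x)=e(x)^\top M_\omega^{-1}e(x)=\max_{\deg g\le d}\frac{g(x)^2}{\int g^2d\omega}.$$
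The measure $\nu$ is the projection of the uniform law $\sigma$ on the sphere $S^p$. Polynomials of degree at most $d$ on $S^p$ form a rotation-invariant space of dimension at most $2D$. Its reproducing kernel equals that dimension on the diagonal, so
$$\kappa_\nu\le2D\quad\text{on }\Omega. \tag{6}$$
Also $\kappa_\nu/D\to1$ pointwise in the open ball [17]. By (6), this convergence holds in $L^1(\nu)$.

The next two inequalities are of Berezin–Lieb type [18].

**Lemma 2.** For $P\succ0$ and bounded measurable $\varphi\ge1$,
$$\log\det(PM_\omega)\le\int\kappa_\omega\log q_P\,d\omega-D\log D, \tag{7}$$
$$\log\det\Big(M_\omega^{-1}\int\varphi\,ee^\top d\omega\Big)\ge\int\kappa_\omega\log\varphi\,d\omega. \tag{8}$$

*Proof.* Change basis so that $M_\omega=I$. The unit vectors $v=e/\sqrt{\kappa_\omega}$ satisfy $\int\kappa_\omega vv^\top d\omega=I$. By Jensen's inequality,
$$\operatorname{tr}\log P=\int\kappa_\omega\,v^\top(\log P)v\,d\omega\le\int\kappa_\omega\log(q_P/\kappa_\omega)\,d\omega .$$
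Since $\int\kappa_\omega d\omega=D$, we also have $\int\kappa_\omega\log\kappa_\omega\,d\omega\ge D\log D$. This proves (7).

For (8), choose orthonormal polynomials $g_i$ that diagonalize the matrix. Then sum the inequalities $\log\int\varphi g_i^2d\omega\ge\int g_i^2\log\varphi\,d\omega$. ∎

*Proof of Lemma 1.* By (6), $P_0=M_\nu^{-1}/(2D)$ accepts all of $\Omega$. If $q_P\le T$ on $\Omega$, then (7) gives $L(P_0)-L(P)\le D\log(2T)$.

For (CGCL), take $T=D^2$. For (GCL) at a level at most $3/4$, any feasible $P$ has $\mu(U_P)\ge1/16$ by (3). The Remez inequality then gives
$$q_P\le C^d\quad\text{on }\Omega. \tag{9}$$
In both cases the feasible matrices are bounded, so solutions exist. Moreover, the monotone function $\hat L$ varies by at most $CZ$ on $[0,3/4]$.

Apply the Hardy–Littlewood maximal inequality to its Stieltjes measure. Outside a set of measure $C/\lambda$, each $\alpha$ satisfies
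$$|\hat L(\alpha)-\hat L(\alpha')|\le\lambda Z|\alpha-\alpha'|\quad\text{for all }\alpha'\in[0,3/4].$$
This proves (a).

The same argument applies to the value $L^*$ of the program with $\mu$ in place of $\mu_N$. Let $\alpha$ lie outside its exceptional set, and put $\Delta=\min\{\alpha,1/(2\lambda Z)\}$. On the event (4),
$$\hat L(\alpha)-\hat L(\alpha+t)\le L^*(\alpha-\Delta)-L^*(\alpha+t+\Delta)\le\lambda Zt+1.$$
This proves (b). ∎

## B Proof of Theorem 1

Let $P$ be a solution at a $\lambda$-stable level. Fix $x\in U$ and write $B=B(x,r)$. Any $P'$ that accepts $U\setminus B$ is feasible at level $\alpha+\mu_N(U\cap B)$. Stability therefore gives
$$\mu_N(U\cap B)\ge\min\Big\{\frac14,\ \frac{L(P)-L(P')-1}{\lambda Z}\Big\}. \tag{10}$$
We construct $P'$ from polynomials concentrated in $B$.

**Lemma 3.** Let $\mathcal V$ be a space of polynomials of degree at most $d$. Suppose $\sup_{\Omega\setminus B}|g|\le\epsilon\sup_U|g|$ for all $g\in\mathcal V$. Then some $P'$ accepts $U\setminus B$ and satisfies
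$$L(P)-L(P')\ge\dim\mathcal V\cdot\log(1/\epsilon)-D\epsilon.$$

*Proof.* For $g=v^\top e$, put $\|g\|_P^2=v^\top P^{-1}v$. By Cauchy–Schwarz, $g^2\le\|g\|_P^2q_P$, so $\sup_U|g|\le\|g\|_P$.

Take a basis $g_i=v_i^\top e$ of $\mathcal V$ that is orthonormal for this norm. On $\Omega\setminus B$,
$$\sum_i g_i^2=\max_{g\in\mathcal V,\ \|g\|_P=1}g^2\le\epsilon^2.$$
Thus $P'=(P+\epsilon^{-1}\sum_iv_iv_i^\top)/(1+\epsilon)$ accepts $U\setminus B$. Its determinant is $(1+1/\epsilon)^{\dim\mathcal V}(1+\epsilon)^{-D}\det P$. ∎

**A needle polynomial.** As in [10], we use a Chebyshev polynomial $T_s$. Let $s=\lfloor d/4\rfloor$ and
$$b(y)=T_s\big(1+(r^2-|y-x|^2)/2\big).$$
Its degree is at most $d/2$, and $|b|$ is largest on $\Omega$ at $x$. For $d\ge4$ and $r\le1$, the inequality $1+3r^2/8\ge\cosh(r/2)$ gives
$$|b|\le1\ \text{ on }\Omega\setminus B,\qquad b\ge\tfrac12e^{dr/16}\ \text{ on }B(x,r/2). \tag{11}$$

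**Induction over scales.** Let $r_0=C_0(\log d)/d$. Choose $C_0=C_0(p)$ so that $r_0\le r\le1$ implies $dr\ge256$ and $e^{-dr/64}\le1/D$. For a small $c_1=c_1(p)\le1/4$ and a large constant $A$, define
$$\ell(r)=\log\frac{2\lambda}r,\qquad k(r)=\Big\lfloor\frac{dr}{A\ell(r)}\Big\rfloor,\qquad\Phi(r)=c_1\frac{(k(r)+1)^p\,r}{\lambda d^p}.$$
For $r\le\min\{1,2r_0\}$ we have $\ell(r)\ge c\log d$. We can therefore choose $A$ so large that $k(r)=0$ in this range, and $k(r)\le d/2$ always.

We prove by induction over dyadic ranges that
$$\mu_N(U\cap B(x,r))\ge\Phi(r)\qquad(r_0\le r\le1). \tag{12}$$

Write $k=k(r)$ and $F=U\cap B(x,r/2)$. We first claim that
$$\sup_\Omega|h|\le e^{dr/32}\sup_F|h|\qquad\text{whenever }\deg h\le k. \tag{13}$$
For $k=0$ this holds because $x\in F$.

If $k\ge1$, then $r>2r_0$, and the induction hypothesis gives $\mu_N(F)\ge\Phi(r/2)$. Since $\ell(r/2)\le2\ell(r)$, we have $k(r/2)+1\ge(k+1)/8$. Hence $\Phi(r/2)\ge2(k+1)^p\tau$, provided $c_0\le c_18^{-p}/2$, and (5) applies. Moreover,
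$$\log\big(C/\Phi(r/2)\big)\le C(1+\log A)\,\ell(r)\le A\ell(r)/32$$
for large $A$. This proves (13).

Now let $\mathcal V=\{bh:\deg h\le k\}$, which has dimension $\binom{k+p}p\ge(k+1)^p/p!$. By (11) and (13), each $g\in\mathcal V$ satisfies
$$\sup_{\Omega\setminus B}|g|\le2e^{-dr/32}\sup_F|g|\le e^{-dr/64}\sup_U|g|.$$
Lemma 3 gives
$$L(P)-L(P')-1\ge\binom{k+p}p\frac{dr}{64}-2\ge\frac{(k+1)^p\,dr}{128\,p!}.$$
Since $Z\le C(p)d^{p+1}$, inequality (10) proves (12) for small $c_1(p)$.

Finally, $\Phi(r)\ge c_1A^{-p}r^{p+1}/(\lambda\ell(r)^p)$. Also $\Phi(r)\ge2\tau$, so (3) gives $\mu(B)\ge\Phi(r)/4$. ∎

## C Proof of Theorem 2

### C.1 Smooth densities

Suppose $\nabla f$ is Hölder with exponent $\zeta-1>0$. The linear Taylor term integrates to zero over a ball, so
$$\mu(B(x,r))\le|B(x,r)|\,(f(x)+Mr^\zeta)$$
for some $M$. By Theorem 1, every $x\in U$ satisfies
$$f(x)\ge\frac{cr}{\lambda\log^p(2\lambda/r)}-Mr^\zeta .$$
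Fix $r$ small enough that the right side is a positive number $f_0$. Then take $d_0$ so large that this $r$ is admissible for all $d\ge d_0$.

For each integer $\lambda$, choose such a degree and take the exceptional set from Lemma 1(b). The intersection of these sets is null, and (2) holds at every level outside it.

### C.2 The counterexamples

Fix a small $\eta>0$ and let $Q=B(0,1-\eta)$. Let $\chi$ be a Lipschitz function with values in $[0,1]$ that vanishes for $|x|\le1-3\eta$ and equals one for $|x|\ge1-2\eta$.

For (b), put $a=0$ and $\phi(t)=|t|$. For (c), put $a=(1-\zeta)/3$ and
$$\phi(t)=\sup_{j\ge0}\Big(\epsilon_12^{-j(1+a)}-\operatorname{dist}(t,2^{-j}\mathbb Z)\Big)_+^\zeta .$$
This function is $\zeta$-Hölder. For small $\epsilon_1$, the set $\{\phi>0\}\cap[-1,1]$ has length at most $\eta$.

In both cases, every interval $I\subset[-1,1]$ contains
$$\text{a subinterval of length at least }c|I|^{1+a}\text{ on which }\phi\ge c|I|^{1-2a}. \tag{14}$$
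For (c), choose $2^{-j}\asymp|I|$ and use $(1+a)\zeta\le1-2a$.

Writing $x^{(1)}$ for the first coordinate, define
$$f(x)\propto(1-|x|)_+\max\{\phi(x^{(1)}),\chi(x)\}.$$
For the last example in (c), keep the same set $\{f>0\}$ and take $f\propto\max\{1-|x|,\theta\}$ on it, with $\theta\in(0,\eta]$ chosen below. Put $\theta=0$ for the other examples. In all cases,
$$f\ge c\,\phi(x^{(1)})\ \text{ on }Q,\qquad f\propto\max\{1-|x|,\theta\}\ \text{ for }1-2\eta\le|x|<1. \tag{15}$$

In Steps 1–4, constants may depend on $p,\eta,\zeta$, but not on $\theta,\alpha_0,d,N$. Work on the event (4) with $\Delta=\alpha_0/d$. Let $P$ be a solution and $q=q_P$. Put
$$\varrho=\mu(Q\setminus U)\le\mu(\Omega\setminus U)\le2\alpha_0.$$
We show that $\varrho\le C/d$. To do so, we fill in $Q$ and pay for the change by shrinking the result.

**Step 1: Filling in $Q$.** The matrix $P$ minimizes $L$ subject to accepting the data points in $U$. The optimality conditions of this convex program give $P^{-1}=DM_{\omega_0}$, for a probability measure $\omega_0$ on data points with $q=1$. Thus $\kappa_{\omega_0}=Dq$.

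Let $\nu_Q$ be $\nu$ rescaled to $Q$, and put $\omega=(\omega_0+\nu_Q)/2$. By (6),
$$\kappa_\omega\le2\min\{\kappa_{\omega_0},\kappa_{\nu_Q}\}\le4D\quad\text{on }W:=U\cup Q.$$
So $P_1=M_\omega^{-1}/(4D)$ accepts $W$. By (7),
$$L(P_1)-L(P)\le2D\int\log^+q\,d\nu_Q+D\log4. \tag{16}$$

**Step 2: An energy inequality.** Lift $Q$ to $S^p$ by $x=(1-\eta)(y_1,\dots,y_p)$. Put $u(y)=\log^+q(x)$ and $G=\{u>0\}$.

On a great circle, $q$ is a positive trigonometric polynomial of degree at most $2d$. By the Fejér–Riesz theorem, it is a constant times a product of at most $2d$ factors $|1-ze^{it}|^2$ with $|z|<1$.

Let $\mathcal D$ be the Fourier multiplier $|k|$. Then $\mathcal D\log|1-ze^{it}|^2$ equals one minus a Poisson kernel. Hence $\mathcal D\log q\le2d$.

For normalized arc length, Douglas's formula states that
$$\int u\,\mathcal Dv=\iint\frac{(u(y)-u(y'))(v(y)-v(y'))}{|y-y'|^2}.$$
Take $v=\log q$. Since $u=v^+$, the numerator is at least $(u(y)-u(y'))^2$.

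Now average over great circles. Two independent uniform points on a random great circle have density at least $c|y-y'|^{1-p}$ with respect to $\sigma\otimes\sigma$. Therefore
$$\iint\frac{(u(y)-u(y'))^2}{|y-y'|^{p+1}}\,d\sigma\,d\sigma\le Cd\int u\,d\sigma .$$
Put $w(y)=\int_{G^c}|y-y'|^{-p-1}d\sigma(y')$. The left side is at least $\int_Gu^2w\,d\sigma$. By Cauchy–Schwarz,
$$\int u\,d\sigma\le Cd\int_Gw^{-1}d\sigma. \tag{17}$$

**Step 3: Comparison with the rejected mass.** Put $\tilde f(y)=f(x)|y_{p+1}|$, so that $\varrho=c\int_G\tilde f\,d\sigma$. Let $J(y,r)$ be the spherical cap of radius $r$.

There is $r_1>0$ with the following property. Each $y$ has an exponent $a_y\in\{0,a\}$ such that, for $r\le r_1$, the cap $J(y,r)$ contains a set of measure at least $c_2r^{p+a_y}$ on which $\tilde f\ge c_2r^{1-2a_y}$. Near the equator, $f\ge c$ by (15), and $a_y=0$ works. Away from the equator, the projection is locally bi-Lipschitz, and $a_y=a$ works by (14) and (15).

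Call $J=J(y,r)$ *bad* if $\sigma(J\setminus G)\le\frac12c_2r^{p+a_y}$. A bad cap satisfies
$$\int_{J\cap G}\tilde f\,d\sigma\ge c\,r^{p+1-a_y}.$$
For small $\alpha_0$, no cap of radius $r_1$ is bad. Since $G$ is open, all sufficiently small caps about a point $y\in G$ are bad.

Let $r$ be the largest bad radius of the form $2^{-j}r_1$ at $y$. The cap $J(y,2r)$ is not bad, so $w\ge c\,r^{a_y-1}$ on $J(y,5r)$. Consequently,
$$\int_{J(y,5r)}w^{-1}d\sigma\le Cr^{p+1-a_y}\le C\int_{J(y,r)\cap G}\tilde f\,d\sigma .$$
Vitali's lemma selects disjoint such caps whose fivefold enlargements cover $G$. Summing over them gives $\int_Gw^{-1}d\sigma\le C\varrho$. With (16) and (17),
$$L(P_1)-L(P)\le C_1Z(\varrho+1/d). \tag{18}$$

**Step 4: Shrinking.** Put $t=2C_1(\varrho+1/d)$, which is at most $\eta$ for small $\alpha_0$ and large $d$. Define $P_2$ by the substitution $q_{P_2}(x)=q_{P_1}(e^tx)$, which multiplies each monomial of degree $j$ by $e^{jt}$. Then
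$$L(P_2)=L(P_1)-tZ<L(P).$$
So $P_2$ is infeasible. It accepts $e^{-t}W$, and (4) gives $\mu(e^{-t}W)\le\mu(U)+2\Delta$.

On the other hand, $W^c$ lies outside $Q$. By (15),
$$1-\mu(e^{-t}W)\le\int_{W^c}f(e^{-t}x)\,dx\le\mu(W^c)+Ct\big(|\Omega\setminus W|+\theta+t\big).$$
Since $f\ge c(1-|x|)$ on $\Omega\setminus W$, we have $|\Omega\setminus W|\le C\sqrt{\alpha_0}$. Using $\mu(W)=\mu(U)+\varrho$, we obtain
$$\varrho\le2\Delta+C(\varrho+1/d)\big(\sqrt{\alpha_0}+\theta+t\big).$$
Choose $\theta$ and $\alpha_0$ small. Then $\varrho\le C/d$ for large $d$, and after enlarging $C$ this holds for all $d$.

**Conclusion for (b).** Small balls about the origin have mass at least $cr^{p+1}$. Hence $U$ contains a point with $|x|\le Cd^{-1/(p+1)}$. Both claims follow because $f$ is Lipschitz and $f(0)=0$.

**Conclusion for (c).** On each chord of $Q$ parallel to the first axis, $\{q>1\}$ consists of at most $d+1$ intervals $I_j$. By (14), (15) and Hölder's inequality,
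$$\Big(\sum_j|I_j|\Big)^{2-a}\le(d+1)^{1-a}\sum_j|I_j|^{2-a}\le Cd^{1-a}\sum_j\int_{I_j}f .$$
Integrating over chords and applying Jensen's inequality gives
$$|Q\setminus U|^{2-a}\le Cd^{1-a}\varrho=C(d\varrho)^{1-a}\varrho^a\le C\alpha_0^a .$$
Both $|\Omega\setminus Q|$ and $|\{f>0\}|$ are at most $C(p)\eta$. Choosing first $\eta$ and then $\alpha_0$ small proves (c) at every degree.

The sample entered this proof only through (4). Truncate the supremum defining $\phi$ so that the Hölder density changes by at most $\Delta/2$ in total variation. Samples from the truncated density still satisfy (4) with high probability, and its closed support has volume at most $C(p)\eta$. This proves the remark after Theorem 2. ∎

## D Proof of Theorem 3

By Borel–Cantelli, almost surely, for each integer $\lambda$ the event $\mathcal E$ holds for all large $N$. Also $\mu_N\to\mu$ weakly.

**Upper bound.** Let $K'$ be compact with $|K'|>0$. The Lagrange polynomials $l_i$ at points attaining $V_d(K')$ satisfy $|l_i|\le1$ on $K'$. So $q=D^{-1}\sum_il_i^2$ accepts $K'$, and its objective is $2\log V_d(K')+D\log D$.

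Apply the strong law to a countable family of nearly optimal sets at rational levels. Almost surely,
$$\limsup\hat L(\alpha')/Z\le\log\operatorname{cap}^*(\alpha)\qquad\text{for all }0\le\alpha<\alpha'\le1/2. \tag{19}$$

**Growth near the guardian.** Let $U_N\to K$ as in (a), with matrices $P_N$ and polynomials $q_N$. We show that
$$\sup_Kq_N\le e^{o(d)}. \tag{20}$$

We use the following form of the two-constants theorem. Let $v$ be continuous and subharmonic near the disc $|z|\le4$, with $v\le M$ on that disc. Suppose $v\le M'\le M$ on a compact set $E\subset[-2,2]$ of length at least $t$. Then
$$v\le M-\frac{c\,(M-M')}{\log(8/t)}\quad\text{on }|z|\le2. \tag{21}$$
Indeed, the Green potential of normalized length on $E$ is harmonic off $E$ and vanishes on the boundary circle. It is at most $C\log(8/t)$ everywhere and at least $c$ on $|z|\le2$. The maximum principle gives (21).

Fix $x\in U_N$. The function $u=d^{-1}\log^+|q_N|$ is subharmonic on every complex line in $\mathbb C^p$. Let $M(r)$ be its maximum on the complex ball of radius $r$ about $x$. Apply Bernstein's growth inequality in each coordinate of a cube inscribed in $\Omega$. With (9), this gives $M(1)\le C$.

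Fix $r\le1/5$. Theorem 1 and (3), with $k=d$, give
$$|U_N\cap B(x,r)|\ge c_\lambda r^{p+2}$$
for large $N$, uniformly in $x$. By polar coordinates, each real $y\in B(x,r)$ lies on a line that meets this set in length at least $c_\lambda r^2$. Apply (21) on the complexified line, centered at $y$ with unit length $r$:
$$u(y)\le\Big(1-\frac{c_\lambda}{\log(1/r)}\Big)M(5r).$$

For a nonreal point $y+iy'$ within $r/2$ of $x$, apply (21) again on the line $z\mapsto y+z\,ry'/(4|y'|)$, with $E=[-2,2]$. After decreasing $c_\lambda$,
$$M(r/2)\le\Big(1-\frac{c_\lambda}{\log(1/r)}\Big)M(5r).$$
Iterate over $r=10^{-j}/5$ for $0\le j<j_0$. For large $N$, this gives $M(10^{-j_0})\le Cj_0^{-c_\lambda}$. Every point of $K$ is eventually within $10^{-j_0}$ of $U_N$, uniformly. Since $j_0$ is arbitrary, (20) follows.

**Lower bound.** Hadamard's inequality gives $V_d(K)^2\det P_N\le(\sup_Kq_N)^D$. By (20),
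$$\liminf\hat L(\alpha_N)/Z\ge\log\operatorname{cap}(K). \tag{22}$$

**Proof of (a).** Each closed neighborhood of $K$ eventually contains $U_N$, so weak convergence gives $\mu(K)\ge1-\alpha$. The same argument, with Theorem 1, gives $\mu(K\cap B(x,r))>0$ for all $x\in K$ and $r>0$.

Stability, (19) and (22) show that, for every small $t>0$,
$$\log\operatorname{cap}(K)\le\log\operatorname{cap}^*(\alpha)+\lambda t .$$
Letting $t\to0$ proves (a).

**Proof of (b).** The upper bound follows from (19) and continuity. For small $t>0$, Lemma 1 supplies $\lambda$-stable levels in $(\alpha,\alpha+t)$, for a fixed large $\lambda$. Pass to convergent subsequences and apply (22). By monotonicity,
$$\liminf\hat L(\alpha)/Z\ge\log\operatorname{cap}^*(\alpha+t).$$
Let $t\to0$. ∎

## E Proof of Theorem 4

**(a)** Fix $x\in U$, let $r=C(\log d)/d$, and put $g=b/b(x)$ with $b$ from (11). Then $|g|\le1$ on $\Omega$, and $|g|\le1/D$ on $\Omega\setminus B(x,r)$.

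The polynomial $q_{P'}=(1-1/D)q_P+Dg^2$ obeys the cap and accepts $U\setminus B(x,r)$. Since $\|g\|_P\ge g(x)=1$,
$$L(P)-L(P')\ge D\log(1-1/D)+\log(1+D)\ge\log D-2 .$$
For $\log D\ge6$, inequality (10) gives $\mu_N(B(x,r))\ge1/(2\lambda D)$.

**(b)** On $\mathcal E$, part (a) gives $\mu(B(x,r))\ge1/(8\lambda D)$. If $f$ is $\zeta$-Hölder with constant $M$, then
$$f(x)\ge\frac{c}{\lambda\log^pd}-M\Big(\frac{C\log d}{d}\Big)^\zeta .$$
The right side is positive for large $d$. Conclude with Lemma 1(b), as in Appendix C.1.

**(c)** The claim about $\mu(U)$ follows from (4). The function $\nu^*$ is convex because $\nu$ is atomless, so it is continuous on $(0,1)$. Hence $\liminf\nu(U)\ge\nu^*(\alpha)$.

For the reverse bound, combine (7), the cap and the convergence $\kappa_\nu/D\to1$ in $L^1(\nu)$:
$$\log\det(PM_\nu)+D\log D\le2Z\big(1-\nu(U)+o(1)\big). \tag{23}$$

We construct a competitor. Choose disjoint compact sets $A,A'\subset\Omega$ with
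$$\mu(A)>1-\alpha,\qquad \nu(A')\ge1-\nu^*(\alpha)-\epsilon.$$
By the Weierstrass theorem, some polynomial $h_0$ satisfies $0\le h_0\le2$ on $\Omega$, $h_0\le1$ on $A$, and $h_0\ge2^{1-\epsilon}$ on $A'$.

Put $h=h_0^{\lfloor\log_2D\rfloor}$ and $d'=d-\deg h$, so that $d'/d\to1$. Let $\kappa'_\nu$ be the function $\kappa_\nu$ for degree $d'$, and define
$$q_{P'}=\frac{\kappa_\nu+h^2\kappa'_\nu}{4D}.$$
By (6), it obeys the cap and accepts $A$. It is therefore feasible for large $N$.

In $\nu$-orthonormal bases, its Gram matrix is $(I+RR^\top)/(4D)$, where $R$ represents multiplication by $h$. We have $\det(I+RR^\top)=\det(I+R^\top R)$, and $I+R^\top R$ is the degree-$d'$ moment matrix of $(1+h^2)\nu$. By (8),
$$\log\det(P'M_\nu)+D\log D\ge\int\kappa'_\nu\log(1+h^2)\,d\nu-D\log4\ge2Z\big((1-\epsilon)\nu(A')-o(1)\big).$$
Optimality of $P$ and (23) give $\limsup\nu(U)\le\nu^*(\alpha)+2\epsilon$. Let $\epsilon\to0$. ∎

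## F Proof of Corollary 1

Condition on the $x_i$. Balls select at most $(N+1)^{p+1}$ subsets of the data, and there are at most $2^{Cr^{-n}}$ unions of histogram cells. Apply Hoeffding's inequality to each union of cells and each selected subset of size at least $k$. Hölder continuity bounds both the local averaging bias and the histogram bias by $Cr^\beta$. So with probability at least $1-\delta$,
$$\operatorname{TV}\big(\widehat{\mathcal T}(\cdot\mid x),\mathcal T(\cdot\mid x)\big)\le\varepsilon+\hat g(x)\qquad\text{for all }x\in\mathcal S\times\mathcal A .$$

All value functions lie in $[0,H]$. The telescoping identity [3] therefore gives
$$|V^\pi_{\diamond,\widehat{\mathcal T}}-V^\pi_{\diamond,\mathcal T}|\le H\sum_{t\ge0}\gamma^t\,\mathbb E^\pi_{\widehat{\mathcal T}}\big[\varepsilon+\hat g(s_t,a_t)\big]\le\Gamma .$$
This proves safety. A policy that meets the budget and has safety margin $2\Gamma$ is feasible for the tightened program. Comparing its reward with that of the solution loses at most $2\Gamma$. ∎

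## G Limitations

The dimension $p$ is fixed, and the constants deteriorate quickly with it. The results concern exact solutions of programs whose trimming constraint is nonconvex, and they do not cover the kernel approximation used in the experiments of [1]. The coverage and containment guarantees exclude a small set of levels. For Lipschitz densities, we show that no degree-independent density bound holds on the uncapped guardian, but we do not decide whether some degree always keeps it inside $\{f>0\}$.
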